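\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}^d}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\lt}{\mathscr{L}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[A Weyl law for twisted transfer operators]{A Weyl law with remainder for the singular values of randomly twisted transfer operators}
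\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider holomorphic transfer operators with finitely many contracting branches, twisted by independent random $N\times N$ permutation matrices. Naud showed that for a fixed large $r$, the number $\NN(r)$ of singular values above $1/r$ is of order $N$ with high probability. We prove that $\NN(r)=Nn(r)+O(N^{7/8}\sqrt{\log N})$ with probability at least $1-e^{-c\sqrt N}$, uniformly for $r$ in any bounded range, including the points where the limit $n$ jumps. The proof shows that these jumps are integers and gives a modulus of continuity for the rest of $n$. Under a geometric condition, which continued fraction systems satisfy, we also obtain $\NN(r)\sim\kappa N\log r$ in probability as $N$ and $r$ tend to infinity independently, where $\kappa$ is a Green capacity.
\end{abstract}

\keywords{Transfer operators, Singular values, Weyl law, Random permutations}
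\maketitle
\tableofcontents

\section{Setting and introduction}

Weighted sums of composition operators on spaces of holomorphic functions have been a basic tool of hyperbolic dynamics since Ruelle \cite{Ruelle}, see also Bandtlow--Jenkinson \cite{BJ}. Twisting such an operator by permutation matrices amounts to passing to a finite cover. Naud \cite{Naud} recently studied the singular values obtained for a random cover of large degree, and found the order of magnitude of their counting function. Our purpose is to prove an asymptotic formula with a remainder.

The model is the following. Let $\Omega_0\subset\C$ be a bounded simply connected domain with $C^2$ boundary, and let $\HH$ be the Bergman space of square integrable holomorphic functions on $\Omega_0$. Fix $d\geq2$, holomorphic maps $\gamma_1,\ldots,\gamma_d:\Omega_0\to\Omega_0$ and holomorphic weights $w_1,\ldots,w_d$ on $\Omega_0$, such that for all $j$:
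\begin{enumerate}
\item the closure of $\gamma_j(\Omega_0)$ is contained in $\Omega_0$;
\item both $w_j$ and $1/w_j$ are bounded.
\end{enumerate}
This includes the setting of \cite{Naud}, where $w_j=e^{G\circ\gamma_j}$ with $G$ bounded and holomorphic on $\Omega_0$. Put $T_jf=w_j\cdot(f\circ\gamma_j)$. By a {\it twist of size $N$} we mean a tuple $U=(U_1,\ldots,U_d)$ of unitary $N\times N$ matrices. We set
$$\lt(U):=\sum_{j=1}^dT_j\otimes U_j,\qquad \NN(U,r):=\#\{k\ :\ \mu_k(\lt(U))\geq1/r\},$$
where $\mu_0\geq\mu_1\geq\ldots$ are the singular values. When the $U_j$ are independent uniform permutation matrices we write $\lt_N$ and $\NN(r)$, and we use $\Prob_N,\Exp_N$ for probability and expectation. Positive constants $C,c$ depend only on $\Omega_0$, the maps and the weights, while $C_R$ may also depend on $R$. Counting functions are extended by zero to $r\leq0$.

{\bf The continued fraction example.} Let $\Omega_0$ be the disc of centre $1$ and radius $3/2$, and choose positive integers $p_1<\ldots<p_d$. Take $\gamma_j(z)=1/(z+p_j)$, with either the weights $e^{G\circ\gamma_j}$ or Mayer's weights $(z+p_j)^{-2\sigma}$, $\Re\sigma\geq0$. This is the main example of \cite{Naud}.

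The large $N$ limit is described by the left regular representation $\lambda$ of the free group $\F$ on generators $a_1,\ldots,a_d$. Let
$$\lt(\lambda):=\sum_jT_j\otimes\lambda(a_j),\qquad\M_\infty:=\lt(\lambda)^*\lt(\lambda),\qquad n(r):=\tau\big(\mathbf 1_{[r^{-2},\infty)}(\M_\infty)\big).$$
Here $\tau$ is the tensor product of the trace on $\HH$ with the canonical trace of the von Neumann algebra of $\F$. It is faithful, so $n(r)>0$ as soon as $r>\Vert\lt(\lambda)\Vert^{-1}$. In terms of the measure $\mu_\infty$ of \cite{Naud}, $n(r)=\int_{[r^{-2},\infty)}x^{-1}d\mu_\infty(x)$.

The Weyl law of \cite[Theorem 1.3]{Naud} provides $r_0$ and $C$ such that $C^{-1}N\leq\NN(r_0)\leq CN$ outside an event of probability $O(N^{-k})$, for every $k$. In addition, \cite[Theorem 1.5 and Corollary 1.6]{Naud} identify the limit {\it in expectation}, for smooth test functions and for intervals whose end points are not atoms of $\mu_\infty$. Our main result is the following.

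\begin{thm}\label{Weyl}
Fix $R>0$. For all $N$ large enough,
$$\Prob_N\Big(\sup_{r\leq R}\vert\NN(r)-Nn(r)\vert\leq C_RN^{7/8}\sqrt{\log N}\Big)\geq1-e^{-c\sqrt N}.$$
Moreover, for every $\varepsilon>0$ there is $c'=c'(R,\varepsilon)>0$ such that for all $N$ large enough,
$$\Prob_N\Big(\sup_{r\leq R}\vert\NN(r)-Nn(r)\vert\leq\varepsilon N\Big)\geq1-e^{-c'N\log N}.$$
\end{thm}

For small $\varepsilon$, the speed $N\log N$ is optimal whenever $n$ takes a non-integer value on $(0,R]$. Indeed all the permutations are trivial with probability $(N!)^{-d}$, and then $\NN(r)/N$ is an integer.

No regularity of $n$ is assumed, and $n$ can have infinitely many jumps, see \S6. The main difficulty is that the $T_j$ have infinite rank. Any truncation moves the singular values slightly, and this could change $\NN(r)$ by a multiple of $N$. The next result is what prevents it.

\begin{thm}\label{Structure}
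Let $m(r):=n(r)-n(r^-)$ and $n_c(r):=n(r)-\sum_{r'\leq r}m(r')$.
\begin{enumerate}
\item For all $r>0$, the jump $m(r)$ is an integer. For every twist $U$, of any size $N$, the multiplicity of $1/r$ as a singular value of $\lt(U)$ is at least $Nm(r)$. Equality holds for at least one twist.
\item For all $r\leq R$ and $0<h\leq1/10$,
$$n_c(r+h)-n_c(r-h)\leq C_R\frac{\log\log(1/h)}{\log(1/h)}.$$
\end{enumerate}
\end{thm}

With so weak a modulus, a power saving requires counting singular values at a resolution like $\exp(-N^{1/8})$. The following estimate does so, and also covers unbounded $r$.

\begin{thm}\label{Scales}
For $r>0$ and $0<\eta<1$, consider the inequalities
\begin{equation}\label{shift}
n((1-\eta)r)-\varepsilon\log\Big(2+\frac r\eta\Big)\leq\frac{\NN(r)}N\leq n((1+\eta)r)+\varepsilon\log\Big(2+\frac r\eta\Big).
\end{equation}
There exist $C,c>0$ such that the following holds for all $N$ large enough.
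\begin{enumerate}
\item If $C/\log N\leq\varepsilon\leq1$, then with probability at least $1-e^{-c\varepsilon N\log N}$, \eqref{shift} holds for all $r$ and $\eta$ simultaneously.
\item If $\varepsilon=CN^{-1/4}$, then with probability at least $1-e^{-c\sqrt N}$, \eqref{shift} holds for all $r$ and $\eta$ such that $r/\eta\leq\exp\exp(c\sqrt N)$.
\end{enumerate}
\end{thm}

Let us deduce Theorem \ref{Weyl} from these two statements. By Theorem \ref{Structure} (1), $n$ has finitely many jumps in each bounded interval, and
$$\NN_c(U,r):=\NN(U,r)-N\sum_{r'\leq r}m(r')$$
is non-decreasing in $r$. Suppose that a twist $U$ satisfies
\begin{equation}\label{add}
n(r-h)-\Delta\leq\NN(U,r)/N\leq n(r+h)+\Delta\qquad(r\leq R+1),
\end{equation}
where $h$ is small enough in terms of $R$. Given $r\leq R$, one of the points $r'\in\{r,r+3h\}$ has no jump within distance $h$. For this point, $\NN_c(U,r)/N\leq\NN_c(U,r')/N\leq n_c(r'+h)+\Delta$. Using $r$ and $r-3h$ in the same way, we get
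\begin{equation}\label{addc}
n_c(r-4h)-\Delta\leq\NN_c(U,r)/N\leq n_c(r+4h)+\Delta\qquad(r\leq R).
\end{equation}
Now \eqref{shift} with $\eta=e^{-L}$ and $L$ large gives \eqref{add} with $h=(R+1)e^{-L}$ and $\Delta=C_R\varepsilon L$. Since $\NN-Nn=\NN_c-Nn_c$, Theorem \ref{Structure} (2) yields
$$\sup_{r\leq R}\Big\vert\frac{\NN(r)}N-n(r)\Big\vert\leq C_R\Big(\varepsilon L+\frac{\log L}L\Big).$$
For the first claim, use Theorem \ref{Scales} (2) with $L=N^{1/8}\sqrt{\log N}$. For the second, fix $L$ large and use Theorem \ref{Scales} (1) with a small fixed $\varepsilon$. This proves Theorem \ref{Weyl}.

Naud asks, after his Corollary 1.6, whether the smooth Weyl law holds with high probability and not only on average. It does, for all Lipschitz test functions at once.

\begin{cor}\label{Lip}
For $N$ large, with probability at least $1-e^{-c\sqrt N}$, every Lipschitz function $\varphi$ with $\varphi(0)=0$ satisfies
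$$\big\vert N^{-1}\Tr\varphi(\lt_N^*\lt_N)-\tau(\varphi(\M_\infty))\big\vert\leq C\,\mathrm{Lip}(\varphi)N^{-1/4}\log N.$$
\end{cor}

Our last result concerns large $r$. For a subdomain $W'$ of a bounded simply connected domain $W$, let $V(W',W)$ be the inverse of the Green capacity of $W'$ in $W$. It is conformally invariant and normalized by $V(\rho\D,\D)=\log(1/\rho)$, where $\D$ is the unit disc. We put $V(W',W)=0$ if $W'$ is not relatively compact in $W$.

We call the system {\it aligned} if $\gamma_1$ is non-constant and there are a simply connected domain $W$ with $\gamma_1(\Omega_0)\subset W\subset\Omega_0$, holomorphic maps $\phi_j:W\to W$ and bounded holomorphic functions $g_j$ on $W$, such that $\gamma_j=\phi_j\circ\gamma_1$ and $w_j=g_j\circ\gamma_1$ for all $j$, and
$$V(\gamma_1(\Omega_0),W)+V(W,\Omega_0)=V(\gamma_1(\Omega_0),\Omega_0).$$
For the weights of \cite{Naud}, one can always take $g_j=e^{G\circ\phi_j}$.

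\begin{thm}\label{High}
If some $\gamma_j$ is non-constant, then $c\log r\leq n(r)\leq C\log r$ for large $r$. If the system is aligned, then $n(r)\sim\kappa\log r$, where $\kappa=1/V(\gamma_1(\Omega_0),\Omega_0)$. In that case, for all $\varepsilon>0$ there are $r_0,c'>0$ such that for $N$ large,
$$\Prob_N\Big(\sup_{r\geq r_0}\Big\vert\frac{\NN(r)}{\kappa N\log r}-1\Big\vert\leq\varepsilon\Big)\geq1-e^{-c'N\log N}.$$
The continued fraction example is aligned, with $\cosh(1/\kappa)=(20p_1^2+72p_1-9)/72$.
\end{thm}

Let us compare with what is known for coefficients of finite size. For matrices over $\C[\F]$, the integrality of atoms is due to Linnell \cite{Linnell}, and the convergence of normalized multiplicities to L\"uck \cite{Luck} and Jaikin-Zapirain \cite{JZ}. Results saying that the free model has the smallest possible atoms are proved in \cite{BGM,ACSY}. Theorem \ref{Structure} (1) carries integrality and minimality over to our coefficients of infinite rank. Huang--Xu \cite{HX} prove a local law for random lifts of a finite graph, and Kim--Tao \cite{KT} prove a Weyl law with polynomial remainder for the Laplacian on random covers of a compact hyperbolic surface. These works do not treat transfer operators.

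{\bf Organization of the paper.} In \S2 we truncate the operators $T_j$. In \S3 we compare the counting functions of the truncations with their limit, with an error that depends on the dimension of the coefficients but not on their entries. In \S4 we apply this to random permutations and prove Theorem \ref{Scales} and Corollary \ref{Lip}. The core of the paper is \S5, where Theorem \ref{Structure} is proved by deforming twists holomorphically. Theorem \ref{High} and some examples are in \S6.

{\bf Related questions.} We do not expect the exponent $7/8$ to be optimal, and $C_R$ comes from a compactness argument. We do not know whether $n_c$ is absolutely continuous, nor whether $n(r)/\log r$ converges for systems which are not aligned. The conjecture of \cite{Naud} on eigenvalues is not addressed here.

\section{Truncation and deterministic bounds}

Let $\psi:\Omega_0\to\D$ be a conformal map. Since the boundary is $C^2$, $\vert\psi'\vert$ is bounded above and below \cite[Theorem 3.5]{Pom}. The functions $f_\ell=\sqrt{(\ell+1)/\pi}\,\psi'\psi^\ell$, $\ell\geq0$, form a Hilbert basis of $\HH$. As in \cite[\S2]{Naud}, the bound $\rho:=\max_j\sup\vert\psi\circ\gamma_j\vert<1$ gives $\Vert T_jf_\ell\Vert\leq C\sqrt{\ell+1}\rho^\ell$. Hence $T_j$ is trace class. If $\Pi_D$ is the orthogonal projection onto the span of $f_0,\ldots,f_{D-1}$, there are $C_0,\alpha>0$ with
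$$\sum_j\Vert T_j(1-\Pi_D)\Vert\leq\delta_D:=C_0e^{-\alpha D}.$$
Define $\lt_D$, $\NN_D$ and $n_D$ by replacing $T_j$ with $T_j\Pi_D$, and set
$$\Delta_D(U):=\sup_{r>0}\vert\NN_D(U,r)/N-n_D(r)\vert.$$

\begin{lem}\label{trunc}
Let $U$ be a twist of size $N$. If $0<\eta<1$ and $0<4r\delta_D\leq\eta$, then
$$n((1-\eta)r)-\Delta_D(U)\leq\NN(U,r)/N\leq n((1+\eta)r)+\Delta_D(U).$$
Moreover $\NN(U,r)/N$ and $n(r)$ are at most $C\log(2+r)$, and vanish for $r<c$.
\end{lem}
\begin{proof}
Let $X,Y$ belong to a von Neumann algebra with a trace, with $\Vert X-Y\Vert\leq\delta<\sigma$. No unit vector lies in the ranges of both $\mathbf1_{[\sigma,\infty)}(\vert X\vert)$ and $\mathbf1_{[0,\sigma-\delta)}(\vert Y\vert)$. So the first projection is equivalent to a subprojection of $\mathbf1_{[\sigma-\delta,\infty)}(\vert Y\vert)$, and its trace is no larger.

Apply this to $\lt(U),\lt_D(U)$ and to $\lt_D(\lambda),\lt(\lambda)$. The threshold $1/r$ moves by at most $2\delta_D$ in total, and
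$$\frac1{(1+\eta)r}\leq\frac1r-2\delta_D,\qquad\frac1r+2\delta_D\leq\frac1{(1-\eta)r}.$$
This proves the first claim. If $r\delta_D<1$, the same argument bounds $\NN(U,r)/N$ and $n(r)$ by $D$. Finally $\lt(U)$ and $\lt(\lambda)$ have norm at most $\sum_j\Vert T_j\Vert$.
\end{proof}

\section{Counting functions and scattering matrices}

A twist is called {\it $K$-free} if $\Tr w(U)=0$ for every non-trivial reduced word $w$ of length at most $K$. Such twists exist for all $K$: since $\F$ is residually finite, one can use the regular representation of a suitable finite quotient.

Let $A_1,\ldots,A_d$ be $q\times q$ matrices, and let
$$H(U):=\sum_j(A_j\otimes U_j+A_j^*\otimes U_j^*).$$
We write $F(U,E)$ for $1/N$ times the number of eigenvalues of $H(U)$ in $[E,\infty)$, and $F(\lambda,E):=\tau(\mathbf1_{[E,\infty)}(H(\lambda)))$.

Let $\Sigma=\{a_1^{\pm1},\ldots,a_d^{\pm1}\}$ and $\mathbb K=(\C^q)^\Sigma$. For $s=a_j^{\pm1}$ put $U_s=U_j^{\pm1}$. The formula $(\UU y)_s=(1\otimes U_s)y_{s^{-1}}$ defines a self-adjoint unitary $\UU$ on $\mathbb K\otimes\C^N$, and in the same way $\UU_\lambda$ on $\mathbb K\otimes\ell^2(\F)$. Operators $S$ on $\mathbb K$ are identified with $S\otimes1$, and $\tr$ denotes traces normalized by $\tr1=1$.

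\begin{propo}\label{Compare}
Let $U$ be a random twist of size $N$, with any law, and set
$$\beta_k:=\sup_{\Vert S\Vert\leq1}\big\vert\Exp\tr(S\UU)^k-\tr(S\UU_\lambda)^k\big\vert,$$
where $S$ acts on $\mathbb K$. Then for all $K\geq1$ and $E\in\R$,
$$\vert\Exp F(U,E)-F(\lambda,E)\vert\leq dq\Big(\frac4{K+1}+3\sum_{k=1}^K\frac{\beta_k}k\Big).$$
\end{propo}

For the adjacency matrix of a regular graph, a bound by the inverse of the girth goes back to McKay \cite{McKay} and Li--Sol\'e \cite{LS}, see also Sodin \cite{Sodin}. Their argument uses the explicit limit density, which we lack. We count eigenvalues by the phase of $\det(1-S\UU)$, as Kottos--Smilansky \cite{KS} do for quantum graphs. We then normalize $S$, in the spirit of the use of operator scaling by Mai--Speicher \cite{MS}.

\subsection{M\"obius transformations}
For a square matrix $B$ with $\Vert B\Vert<1$, set $P=(1-B^*B)^{-1/2}$, $P'=(1-BB^*)^{-1/2}$ and
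$$J_B(x,y):=\big(P(x-B^*y),\,P'(y-Bx)\big).$$
Using $BP=P'B$, one checks that $J_B$ preserves $\vert x\vert^2-\vert y\vert^2$ and has inverse $J_{-B}$. It maps the graph of a contraction $S$ onto the graph of the contraction
$$\Phi_B(S):=P'(S-B)(1-B^*S)^{-1}P^{-1}.$$
Strict contractions go to strict contractions, and $\Phi_{-B}(0)=B$.

We call $B$ {\it admissible} if it is block diagonal on $\mathbb K$, with $\Vert B\Vert<1$ and $B_{s^{-1}}=B_s^*$. Then $\UU B\UU=B^*$ and $\UU P'=P\UU$, so
$$(1-\UU\Phi_B(S))P(1-B^*S)=P(1+\UU B)(1-\UU S).$$
Since $\det(1+\UU B)=\prod_j\det(1-B_{a_j}^*B_{a_j})^N$, we get
\begin{equation}\label{gauge}
\det(1-\Phi_B(S)\UU)=b^N\det(1-S\UU),
\end{equation}
where $b\neq0$ depends neither on $U$ nor on $N$.

\begin{lem}\label{normal}
Let $\Vert S\Vert<1$ and $0<t<1$. There is an admissible $B$ such that
$$\tr\big(1-t\Phi_B(S)\UU_\lambda\big)^{-1}=1.$$
\end{lem}
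\begin{proof}
View $\F\times\Sigma$ as the set of half-edges of the Cayley tree, where $(g,s)$ and $(s^{-1}g,s^{-1})$ form an edge. Then $\UU_\lambda$ acts on $\ell^2(\F\times\Sigma,\C^q)$ by exchanging the two halves of each edge. Fix an admissible $B$ and put $X=t\Phi_B(S)$.

Cut the edge containing $(e,s)$ and keep the side of the vertex $e$. For $v\in\C^q$, there is a unique square summable pair $(x,y)$ on this half-tree such that $y=Xx$ at each vertex, $x=\UU_\lambda y$ on uncut edges, and $x(e,s)=v$. It is given by a Neumann series. Set $R_sv:=y(e,s)$. The matrix $R_s$ depends continuously on $B$.

Let $s'\neq s$. Sum the inequality $\vert y\vert^2\leq\vert x\vert^2$ over the vertices lying beyond $(e,s')$. The interior edges cancel, and what remains is $\vert x(e,s')\vert\leq\vert y(e,s')\vert$. So the pair $(x',y')=(x(e,\cdot),t^{-1}y(e,\cdot))$ lies in the graph of $\Phi_B(S)$ and satisfies
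\begin{equation}\label{flux}
\vert x'_{s'}\vert\leq\vert y'_{s'}\vert\quad\text{for all }s'\neq s.
\end{equation}
Any pair satisfying \eqref{flux} and $\vert y'\vert\leq\varrho\vert x'\vert$, with $\varrho\leq1$, also satisfies $\vert y'_s\vert\leq\varrho\vert x'_s\vert$. This gives first $\Vert t^{-1}R_s\Vert\leq1$. The pair $J_{-B}(x',y')$ lies in the graph of $S$, and it still satisfies \eqref{flux} because $J_{-B}$ acts block by block. Therefore
$$\Vert\Phi_{-B_s}(t^{-1}R_s)\Vert\leq\Vert S\Vert.$$
The continuous map $(B_{a_j})_j\mapsto(\Phi_{-B_{a_j}}(t^{-1}R_{a_j}))_j$ thus preserves the compact convex set $\{\max_j\Vert B_{a_j}\Vert\leq\Vert S\Vert\}$. By Brouwer's theorem it has a fixed point. There $R_{a_j}=0$ for all $j$, so $R_sR_{s^{-1}}=0$ for all $s\in\Sigma$.

Take this $B$, and let $y=(1-X\UU_\lambda)^{-1}v$, where $v\in\C^q$ is placed on the half-edge $(e,s)$. The half-tree problems on the two sides of this edge give
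$$y(e,s)=v+R_s\,y(s^{-1},s^{-1}),\qquad y(s^{-1},s^{-1})=R_{s^{-1}}\,y(e,s).$$
Hence $y(e,s)=v$. All diagonal blocks of $(1-X\UU_\lambda)^{-1}$ are the identity, which proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{Compare}}
For a contraction $S$ with $1-S\UU$ invertible, let $\Theta(S,U):=N^{-1}\sum_\xi\arg(1-\xi)$. The sum is over the eigenvalues of $S\UU$, and the arguments lie in $[-\pi/2,\pi/2]$. We first claim that if $\Vert S\Vert<1$ and $U'$ is a $K$-free twist of any size, then
\begin{equation}\label{phase}
\vert\Exp\Theta(S,U)-\Theta(S,U')\vert\leq2dq\Big(\frac{2\pi}{K+1}+(1+\pi)\sum_{k\leq K}\frac{\beta_k}k\Big).
\end{equation}

By \eqref{gauge}, the continuous function $\Theta(\Phi_B(S),U)-\Theta(S,U)$ takes a discrete set of values on the connected set of twists of size $N$. It is therefore constant. Its value at the trivial twist shows that it does not depend on $N$ either. So we may replace $S$ by $\Phi_B(S)$, and assume by Lemma \ref{normal} that $\tr(1-tS\UU_\lambda)^{-1}=1$. We choose $t$ so that $4t=M^2(1-t)^2$, where $M=K+1$.

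The function
$$p_U(\theta):=\Re\tr\frac{1+e^{-i\theta}S\UU}{1-e^{-i\theta}S\UU}$$
is a probability density for $d\theta/2\pi$, and $\int e^{ik\theta}p_U=\tr(S\UU)^k$ for $k\geq0$. We define $p_\lambda$ likewise. The densities $p_{U'}$ and $p_\lambda$ have the same Fourier coefficients up to order $K$. With $\chi(\theta)=-\sum_{k\geq1}\sin(k\theta)/k$, we have $\Theta(S,U)=2dq\int\chi p_U$.

By a theorem of Vaaler \cite{Vaaler}, there are $c_k\in[0,1]$ such that
$$\Big\vert\chi(\theta)+\sum_{k=1}^Kc_k\frac{\sin k\theta}k\Big\vert\leq\frac\pi{2M}\mathcal F(\theta),\qquad\mathcal F(\theta):=\sum_{\vert k\vert\leq K}\Big(1-\frac{\vert k\vert}M\Big)e^{ik\theta}.$$
The Fej\'er kernel $\mathcal F$ is dominated by a Poisson kernel:
$$\mathcal F(\theta)=\frac{\sin^2(M\theta/2)}{M\sin^2(\theta/2)}\leq\frac{2\sqrt{1+M^2}}{1+M^2\sin^2(\theta/2)}=2\Re\frac{1+te^{i\theta}}{1-te^{i\theta}}.$$
Consequently
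$$\int\mathcal Fp_{U'}=\int\mathcal Fp_\lambda\leq2\big(2\Re\tr(1-tS\UU_\lambda)^{-1}-1\big)=2,$$
and $\Exp\int\mathcal Fp_U\leq2+2\sum_{k\leq K}\beta_k$. Thus
$$\Big\vert\int\chi\,(\Exp p_U-p_{U'})\Big\vert\leq\sum_{k\leq K}\frac{\beta_k}k+\frac\pi{2M}\Big(4+2\sum_{k\leq K}\beta_k\Big),$$
and \eqref{phase} follows.

Define now $Q:\mathbb K\to\C^q$ by $Qy=\sum_j(A_jy_{a_j}+y_{a_j^{-1}})$, so that $H(U)=Q\UU Q^*$. For $\Im z>0$, the matrix $Z=-Q^*Q/z$ is normal, with spectrum in the closed upper half-plane. Hence $S_0=(1-iZ)^{-1}(i-Z)$ is a contraction. We have
\begin{gather*}
\det(H(U)-z)=(-z)^{qN}\det(1+Z\UU),\qquad\det(1-i\UU)=2^{dqN},\\
(1+Z\UU)(1-i\UU)=(1-iZ)(1-S_0\UU).
\end{gather*}
So $1-S_0\UU$ is invertible. By the connectedness argument used above,
$$N^{-1}\Im\Tr\log(H(U)-z)-\Theta(S_0,U)$$
depends neither on $U$ nor on $N$. Applying \eqref{phase} to $\varrho S_0$ and letting $\varrho\uparrow1$, we see that \eqref{phase} holds with $N^{-1}\Im\Tr\log(H(\cdot)-z)$ in place of $\Theta(S,\cdot)$.

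Take $U'$ to be $K'$-free with $K'\to\infty$. By convergence of moments, its contribution tends to $\Im\tau(\log(H(\lambda)-z))$. Finally let $z=E+i\epsilon$ with $\epsilon\downarrow0$, and divide by $\pi$. We obtain the stated bound, with eigenvalues at $E$ counted with weight $1/2$. Since $E$ is arbitrary, taking limits from the left ends the proof. \qed

\subsection{Application to the truncations}
The ranges of the $T_j\Pi_D$ span a space $\mathcal R$ of dimension at most $dD$. On $\Pi_D\HH\oplus\mathcal R$ put $A_j(f,g)=(0,T_jf)$. Then
$$H(U)=\begin{pmatrix}0&\lt_D(U)^*\\ \lt_D(U)&0\end{pmatrix},$$
so $F(U,1/r)=\NN_D(U,r)/N$ and $F(\lambda,1/r)=n_D(r)$. Proposition \ref{Compare} gives
\begin{equation}\label{comp}
\sup_r\Big\vert\frac{\Exp\NN_D(U,r)}N-n_D(r)\Big\vert\leq CD\Big(\frac1K+\sum_{k\leq K}\frac{\beta_k}k\Big).
\end{equation}
If $U$ is deterministic and $\max_j\Vert U_j-U_j'\Vert\leq\delta$ for some $K$-free twist $U'$, then $\beta_k\leq k\delta$ for $k\leq K$. In this case
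\begin{equation}\label{near}
\Delta_D(U)\leq CD(K^{-1}+K\delta).
\end{equation}

\section{Random permutations and the polynomial method}

In this section $U_j$ is the matrix of a uniform permutation $\sigma_j$, and the $\sigma_j$ are independent.

\begin{propo}\label{Random}
For $N$ large enough, the following holds.
\begin{enumerate}
\item If $C/\log N\leq\varepsilon\leq1$, then $\Prob_N(\exists D:\ \Delta_D(U)>\varepsilon D)\leq e^{-c\varepsilon N\log N}$.
\item For every $D$, $\Prob_N(\Delta_D(U)>CDN^{-1/4})\leq e^{-c\sqrt N}$.
\end{enumerate}
\end{propo}

\subsection{Removing short cycles}
We prove (1). Consider the multigraph on $\{1,\ldots,N\}$ with an edge $(j,x)$ from $x$ to $\sigma_j(x)$, and let $K=\lfloor\log N/(4\log2d)\rfloor$. Reveal the edges in the lexicographic order of $(j,x)$. Call an edge {\it bad} if it closes a cycle of length at most $K$ when it is revealed, loops and double edges included. The other edges contain no such cycle.

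At most $(2d)^K\leq N^{1/4}$ values of $\sigma_j(x)$ make $(j,x)$ bad. For $x\leq N-N^{3/4}$, the conditional probability of this is thus at most $N^{-1/2}$. If $b$ is the number of bad edges and $\ell\geq N^{3/4}$ is an integer, we get for large $N$
\begin{equation}\label{bad}
\Prob_N\big(b\geq\ell+d(N^{3/4}+1)\big)\leq\binom{dN}\ell N^{-\ell/2}\leq N^{-\ell/5}.
\end{equation}

By residual finiteness, there is a finite group $\Gamma$ with elements $g_{j,x}$, indexed by the bad edges, which satisfy no non-trivial reduced relation of length at most $K$. Put $g_{j,x}=1$ for the other edges. Let $U'$ be the twist given by the permutations $\sigma_j'(x,g)=(\sigma_j(x),g_{j,x}g)$.

This twist is $K$-free. Indeed, a fixed point of a non-trivial reduced word of length at most $K$ projects to a closed non-backtracking path, which must use a bad edge. Two successive traversals of bad edges cannot be mutually inverse, since they would be separated by a short closed non-backtracking path without bad edges. The resulting word in the $g_{j,x}$ is therefore reduced and non-empty, hence non-trivial in $\Gamma$. This is a contradiction.

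The operator $\lt_D(U')$ differs from $\vert\Gamma\vert$ copies of $\lt_D(U)$ by an operator of rank at most $Db\vert\Gamma\vert$. With \eqref{near}, this gives $\Delta_D(U)\leq D(C/K+b/N)$ for all $D$. It remains to take $\ell=\lceil\varepsilon N/3\rceil$ in \eqref{bad}. \qed

\subsection{Polynomial interpolation}
For (2) we use the polynomial method of \cite{CGTV}. The following cubic estimate is essentially due to Zhandry \cite{Zhandry}, see also \cite{CGV}.

\begin{lem}\label{interp}
Let $P$ be a complex polynomial of degree at most $\ell$, with $\ell\geq1$, such that $\vert P(1/N)\vert\leq1$ for all integers $N\geq\ell$. Then $\vert P(1/N)-P(0)\vert\leq14\ell^3/N$ for $N\geq2\ell^3$.
\end{lem}
\begin{proof}
Set $N_\ell=\ell$ and $N_i=\lceil N_{i+1}(i+1)^2/i^2\rceil$ for $1\leq i<\ell$. Then $i^2N_i$ is non-increasing in $i$ and at most $2\ell^3$. The polynomial $Q(x)=(P(x)-P(0))/x$ satisfies $\vert Q(1/N_i)\vert\leq2N_i$. On $[0,1/N_1]$, the $i$-th Lagrange polynomial for the nodes $1/N_1,\ldots,1/N_\ell$ is bounded by
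$$\prod_{k\leq\ell,\,k\neq i}\Big\vert1-\frac{N_k}{N_i}\Big\vert^{-1}\leq\prod_{k\geq1,\,k\neq i}\Big\vert1-\frac{i^2}{k^2}\Big\vert^{-1}=2.$$
So $\vert Q\vert\leq4\sum_iN_i\leq14\ell^3$ on this interval.
\end{proof}

Let $w$ be a non-trivial reduced word of length at most $k$, and let $N\geq k$. Sorting fixed points by the labelled graph traced by their trajectory, as in \cite{Nica,CGTV}, gives with $x=1/N$
$$\frac{\Exp_N\Tr w(U)}N=\sum x^{e-v+1}\frac{\prod_{i=1}^{v-1}(1-ix)}{\prod_{j=1}^d\prod_{i=1}^{e_j-1}(1-ix)}.$$
The sum is over a finite set of graphs independent of $N$. Each has $v$ vertices, $e_j$ edges of label $j$, and $e=\sum e_j\leq k$ edges in all. Each is connected and contains a cycle, so $v\leq e$.

Put $g(x)=\prod_{i=1}^{k-1}(1-ix)^d$ and let $\Vert S\Vert\leq1$. Expanding $(S\UU)^k$ into words, we find a polynomial $P$ of degree at most $(d+1)k$ such that
$$g(1/N)\,\Exp_N\tr(S\UU)^k=P(1/N)\quad(N\geq k),\qquad P(0)=\tr(S\UU_\lambda)^k.$$
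For $N\geq k$ we have $0<g(1/N)\leq1$ and $1-g(1/N)\leq dk^2/N$. Lemma \ref{interp} then gives $\beta_k\leq Ck^3/N$, the bound being trivial when $N<2(d+1)^3k^3$. By \eqref{comp} with $K=\lfloor N^{1/4}\rfloor$,
$$\sup_r\vert\Exp_N\NN_D(U,r)/N-n_D(r)\vert\leq CDN^{-1/4}.$$

Composing one $\sigma_j$ with a transposition changes $U_j$ by rank one, hence $\NN_D(U,r)$ by at most $D$. The martingale which reveals the $dN$ edges thus has increments at most $D$. By Azuma's inequality,
$$\Prob_N\big(\vert\NN_D(U,r)-\Exp_N\NN_D(U,r)\vert>DN^{3/4}\big)\leq2e^{-\sqrt N/(2d)}.$$
The same bounds hold for left limits in $r$, including $r=\infty$. Choose $O(N)$ points of $(0,\infty]$, among them $\infty$, such that $n_D$ varies by at most $D/N$ on each complementary interval. A union bound over these points and monotonicity prove (2). \qed

\subsection{Proof of Theorem \ref{Scales} and Corollary \ref{Lip}}
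Given $r$ and $\eta$, there is $D\leq C\log(2+r/\eta)$ with $4r\delta_D\leq\eta$. Theorem \ref{Scales} then follows from Lemma \ref{trunc} and Proposition \ref{Random}, after adjusting the constants. For its second part we take a union bound over $D\leq e^{c\sqrt N/2}$.

For the corollary, write $\Tr\varphi(\lt_N^*\lt_N)=\int_0^C\varphi'(x)\NN(x^{-1/2})\,dx$, and similarly for $\M_\infty$. By Lemma \ref{trunc}, the range $x\leq N^{-2}$ contributes $O(\mathrm{Lip}(\varphi)/N)$ to the normalized difference. On the remaining range use Theorem \ref{Scales} (2) with $\eta=1/N$, together with
$$\int_0^\infty\big[n((1+\eta)x^{-1/2})-n((1-\eta)x^{-1/2})\big]dx=4\eta\,\tau(\M_\infty).$$
This gives the stated bound. \qed

\section{Jumps and regularity of the limit}

We now prove Theorem \ref{Structure}. If $n$ has a large mass in a tiny window, then \eqref{near} produces many singular values in that window for all twists near a $K$-free one. A Fredholm determinant is then very small there. By subharmonicity, this smallness propagates to any other twist. Logarithmic moduli of continuity were derived from subharmonicity in the spectral variable by Craig--Simon \cite{CS}; here the variable is the twist.

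\subsection{Holomorphic paths of twists}

\begin{lem}\label{twoconst}
Let $u$ be subharmonic near $\{\vert\zeta\vert\leq2\}$, with $u\leq A$ on this disc. Assume that $u\leq A-\Lambda$ on $I=[1-\delta,1]$, where $0<\delta\leq1/2$. Then $\Lambda\log2\leq(A-u(0))\log(4e/\delta)$.
\end{lem}
\begin{proof}
We may assume $\Lambda>0$. The Green potential
$$p(\zeta)=\frac1\delta\int_I\log\Big\vert\frac{4-x\zeta}{2(\zeta-x)}\Big\vert dx$$
is continuous on the disc, harmonic off $I$, and zero for $\vert\zeta\vert=2$. It satisfies $p\leq\log(4e/\delta)$ on $I$ and $p(0)\geq\log2$. Apply the maximum principle to $u+\Lambda p/\log(4e/\delta)$.
\end{proof}

Fix $R$ and put $h_D=e^{-\alpha D/2}$. Throughout this section, $D$ is large in terms of $R$. By Lemma \ref{trunc} with $\eta=h_D/(R+1)$, every twist $U$ satisfies \eqref{add} with $h=h_D$ and $\Delta=\Delta_D(U)$. Since singular values are uniformly bounded, we also have
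\begin{equation}\label{small}
\vert1-r^2\mu^2\vert\leq e^{-\alpha D/4}
\end{equation}
whenever $0\leq r\leq R$ and $\mu$ is a singular value of $\lt(U)$ with $\vert\mu^{-1}-r\vert\leq5h_D$.

For any tuple $U$ of invertible matrices, set
$$\M(U):=\Big(\sum_jT_j^*\otimes U_j^{-1}\Big)\Big(\sum_jT_j\otimes U_j\Big).$$
This is a holomorphic function of $U$ with trace class values. It equals $\lt(U)^*\lt(U)$ when $U$ is a twist.

Let $U^0$ be a twist of size $N_0$. Choose a $D^2$-free twist $U'$ whose size $N$ is a multiple of $N_0$, by taking a direct sum of copies if needed. Choose Hermitian matrices $X_j$ with $\Vert X_j\Vert\leq\pi$ and $U_j'=(U_j^0\otimes1)e^{iX_j}$, and set
$$U_j(\zeta):=(U_j^0\otimes1)e^{i\zeta X_j},\qquad I_D:=[1-D^{-4},1].$$
For real $\zeta$, $U(\zeta)$ is a twist. We have
\begin{equation}\label{path}
\Vert\M(U(\zeta))\Vert_1\leq CN\quad(\vert\zeta\vert\leq2),\qquad\Delta_D(U(\zeta))\leq C/D\quad(\zeta\in I_D).
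\end{equation}
The first bound holds because $\Vert U_j(\zeta)^{\pm1}\Vert\leq e^{2\pi}$. The second is \eqref{near} with $K=D^2$ and $\delta=\pi D^{-4}$.

\subsection{Jumps occur for every twist}
Let $0<r\leq R$, and let $k_0$ be the multiplicity of $1/r$ as a singular value of $\lt(U^0)$. We show that
\begin{equation}\label{mult}
k_0\geq N_0\,m(r).
\end{equation}
Let $P$ be the orthogonal projection onto $\ker(1-r^2\M(U(0)))$, which has rank $k_0N/N_0$. Consider the subharmonic function
$$u(\zeta):=N^{-1}\log\vert\det(1+Y(\zeta))\vert,\qquad Y(\zeta):=P-r^2\M(U(\zeta)).$$
The value $u(0)$ is finite and independent of $D$. By \eqref{path} we have $\Vert Y(\zeta)\Vert_1\leq AN$ for $\vert\zeta\vert\leq2$, with $A$ independent of $D$. So $u\leq A$ on this disc.

Let $\zeta\in I_D$. By \eqref{add} at the points $r\pm2h_D$, at least $N(m(r)-C/D)$ singular values of $\lt(U(\zeta))$ satisfy \eqref{small}. Intersect the corresponding spectral subspace with $\ker P$. By the min-max principle, the self-adjoint operator $1+Y(\zeta)$ has at least $N\theta$ eigenvalues of modulus at most $e^{-\alpha D/4}$, where
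$$\theta=m(r)-k_0/N_0-C/D.$$
The product of its other eigenvalues has modulus at most $e^{\Vert Y(\zeta)\Vert_1}$. Hence $u\leq A-\theta\alpha D/4$ on $I_D$. Lemma \ref{twoconst} gives $\theta\leq O(\log D/D)$, and \eqref{mult} follows as $D\to\infty$.

\subsection{Jumps are integers}
The next lemma adapts to Fredholm operators the cyclic division algebra argument behind the regularity lemma of Ivanyos--Qiao--Subrahmanyam \cite{IQS}. See Klep--Vinnikov--Vol\v ci\v c \cite{KVV} for related results on analytic functions of matrices.

\begin{lem}\label{division}
For all $r>0$ and $N\geq1$, the minimum of $\dim\ker(1-r^2\M(U))$ over twists of size $N$ is a multiple of $N$.
\end{lem}
\begin{proof}
For a tuple $Z$ of complex $N\times N$ matrices, let $k(Z)$ be the dimension of the kernel of $1-r^2\M(e^{iZ_1},\ldots,e^{iZ_d})$, and let $k_*=\min k$. On any bounded set of tuples, the compression of this operator to $\ker\Pi_{D_0}\otimes\C^N$ is invertible if $D_0$ is large. Its Schur complement $\mathscr S(Z)$ is a holomorphic $D_0\times D_0$ array of $N\times N$ blocks, whose kernel has dimension $k(Z)$. So $\{k>k_*\}$ is a proper analytic subset. It cannot contain all Hermitian tuples, and therefore $k_*$ is the minimum over twists.

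Let $\omega=e^{2i\pi/N}$, and let $X,Y$ be the clock and shift matrices, with $XY=\omega YX$ and $X^N=Y^N=1$. The matrices $X^aY^b$, $0\leq a,b<N$, form a basis. Write a minimizing tuple as $Z_j=\sum c_{jab}X^aY^b$, and set
$$Z_j(s,t):=\sum c_{jab}\,s^at^bX^aY^b.$$
Then $k(Z(s,t))=k_*$ outside a proper analytic subset of $\C^2$, in particular at generic points near the origin. Each $Z_j(s,t)$, and hence each block of $\mathscr S(Z(s,t))$, satisfies
\begin{equation}\label{equiv}
f(\omega s,t)=Y^{-1}f(s,t)Y,\qquad f(s,\omega t)=Xf(s,t)X^{-1}.
\end{equation}

Let $\mathcal A$ be the algebra of $N\times N$ matrices of meromorphic germs at the origin which satisfy \eqref{equiv}. We claim that it is a division algebra. Let $f\in\mathcal A$ be non-zero. After multiplying by the product of the $N^2$ rotates of a common denominator, we may assume that $f$ is holomorphic. By \eqref{equiv}, its coefficient of $s^at^b$ is a multiple of $X^aY^b$. The first non-zero coefficient in lexicographic order is therefore invertible, which gives $\det f\not\equiv0$. The inverse of $f$ again satisfies \eqref{equiv}, and the claim follows.

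Gaussian elimination over $\mathcal A$ reduces $\mathscr S(Z(s,t))$ to a diagonal array of identity and zero blocks. Its generic rank $D_0N-k_*$ is thus a multiple of $N$.
\end{proof}

We can now prove Theorem \ref{Structure} (1). For a $D^2$-free twist of size $N$, \eqref{add} and \eqref{near} bound the multiplicity of $1/r$ by
$$N\big(n(r+h_D)-n(r-2h_D)+C/D\big).$$
Since $n$ is right continuous, this is less than $N(\lfloor m(r)\rfloor+1)$ for large $D$. By Lemma \ref{division}, some twist of the same size has multiplicity at most $N\lfloor m(r)\rfloor$. Comparing with \eqref{mult}, we see that $m(r)$ is an integer and that this twist gives equality. \qed

\subsection{The modulus of continuity}
We prove Theorem \ref{Structure} (2). The passage from \eqref{add} to \eqref{addc} used only part (1), so it is now available. Choose $R'>R+1$ with $m(R')=0$, and let $r_1,\ldots,r_p$ be the jump points below $R'$. For $U$ of size $N$, set
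$$\mathscr D(U,x):=\det(1-x\M(U))\prod_{i=1}^p(1-x/r_i^2)^{-Nm(r_i)}.$$
If $U$ is a twist, this is the product of $1-x\mu^2$ over the singular values that remain after deleting $Nm(r_i)$ copies of each $1/r_i$. In particular it is entire in $x$.

By part (1), for each $r\in[0,R]$ there is a twist $U^0$ with $\mathscr D(U^0,r^2)\neq0$. By continuity and compactness, we can choose $U^0$ in a finite family in such a way that
$$N_0^{-1}\log\vert\mathscr D(U^0,r^2)\vert\geq-C_R.$$
Fix $r$, such a twist $U^0$, and the associated path $U(\zeta)$.

The $x$-derivatives of $\det(1-x\M(U(\zeta)))$ at $r_i^2$, of order less than $Nm(r_i)$, are entire in $\zeta$. They vanish for real $\zeta$ by \eqref{mult}, hence identically. So $\mathscr D(U(\zeta),x)$ is entire in both variables. By \eqref{path} its modulus is at most $e^{C_RN}$ for $\vert\zeta\vert\leq2$ and $\vert x\vert=R'^2$. The maximum principle extends this bound to $\vert x\vert\leq R'^2$. The subharmonic function
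$$u(\zeta):=N^{-1}\log\vert\mathscr D(U(\zeta),r^2)\vert$$
therefore satisfies $u\leq C_R$ for $\vert\zeta\vert\leq2$, and $u(0)\geq-C_R$.

Put $\theta=n_c(r+h_D)-n_c(r-h_D)$ and let $\zeta\in I_D$. Apply \eqref{addc}, with $R+1$ in place of $R$, at the points $r\pm5h_D$. It shows that at least $N(\theta-C/D)$ of the remaining singular values of $\lt(U(\zeta))$ satisfy \eqref{small}. The other factors of $\mathscr D$ contribute at most $e^{C_RN}$. Hence
$$u\leq C_R-(\theta-C/D)\alpha D/4\quad\text{on }I_D.$$
Lemma \ref{twoconst} gives $\theta\leq C_R\log D/D$, uniformly in $r\in[0,R]$. For small $h$ we take the largest $D$ with $h_D\geq h$. The other values of $h$ are absorbed by $C_R$. \qed

\section{Large thresholds and effective examples}

\subsection{Proof of Theorem \ref{High}}
By Littlewood's principle, every holomorphic $\phi:\D\to\D$ induces a bounded composition operator $C_\phi$ on the Bergman space of $\D$. We use the following theorem of Li--Queff\'elec--Rodr\'iguez-Piazza \cite[Theorem 3.1]{LQR}: if $\phi$ is non-constant and $\overline{\phi(\D)}\subset\D$, then
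\begin{equation}\label{cap}
\lim_{k\to\infty}\mu_k(C_\phi)^{1/k}=e^{-V(\phi(\D),\D)}.
\end{equation}
The map $f\mapsto f\circ\psi$ is an isomorphism from this Bergman space onto $\HH$.

For a compact operator $T$, set
$$\mathcal I(T,L):=\sum_k\log^+(e^L\mu_k(T))=\max_{p\geq0}\log\Vert\wedge^p(e^LT)\Vert.$$
Then $\mathcal I(\lt(U),L)=\int_{-\infty}^L\NN(U,e^s)ds$. Let $\mathcal I_\infty(L):=\int_{-\infty}^Ln(e^s)ds$. By Lemma \ref{trunc} and \eqref{near}, for fixed $L$ we have $\mathcal I(\lt(U),L)/N\to\mathcal I_\infty(L)$ as $K\to\infty$, uniformly over $K$-free twists.

{\bf Lower bound.} Suppose that $\gamma_1$ is non-constant, and let $\kappa=1/V(\gamma_1(\Omega_0),\Omega_0)$. If $U$ is $K$-free, so is $U^\zeta=(U_1,\zeta U_2,\ldots,\zeta U_d)$ for $\vert\zeta\vert=1$. The function $\zeta\mapsto\mathcal I(\lt(U^\zeta),L)$ is subharmonic on $\C$, and equals $N\mathcal I(T_1,L)$ at the origin. Average over the unit circle and let $K\to\infty$. With \eqref{cap}, we get
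$$\mathcal I_\infty(L)\geq\mathcal I(T_1,L)=(\kappa/2+o(1))L^2.$$
As $\mathcal I_\infty(L)\leq(L+C)n(e^L)$, this gives $n(r)\geq c\log r$ for large $r$. The bound $n(r)\leq C\log r$ is in Lemma \ref{trunc}.

{\bf Upper bound for aligned systems.} Let $\psi_W:W\to\D$ be conformal. Since $T_jf=(g_j\cdot f\circ\phi_j)\circ\gamma_1$, we can write $T_j=AM_jB$ with $M_j$ bounded. Here $A$ and $B$ are, up to the isomorphism above, the composition operators with symbols $\psi_W\circ\gamma_1\circ\psi^{-1}$ and $\psi\circ\psi_W^{-1}$. By \eqref{cap} and the additivity assumption on $V$,
$$\mu_k(A)\mu_k(B)\leq e^{-k/\kappa+o(k)}.$$
Apply Horn's inequality \cite{Simon} to $\lt(U)=(A\otimes1)(\sum_jM_j\otimes U_j)(B\otimes1)$. For every twist it gives
$$\mathcal I(\lt(U),L)/N\leq\sum_k\log^+\big(Ce^L\mu_k(A)\mu_k(B)\big)\leq(\kappa/2+o(1))L^2.$$
Thus $\mathcal I_\infty(L)\sim\kappa L^2/2$. Since $n$ is monotone, $n(e^L)\sim\kappa L$. The probabilistic statement follows from Theorem \ref{Scales} (1) with $\eta=1/2$.

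{\bf Continued fractions.} Write $p=p_1$. The M\"obius map $\gamma_1^{-1}$ sends the ring $\Omega_0\setminus\overline{\gamma_1(\Omega_0)}$ onto the complement, in the Riemann sphere, of two disjoint closed discs. They have centres $1$ and $-p-4/5$, and radii $3/2$ and $6/5$. Their radical axis is a line $\Re z=x_0$ which separates them. A M\"obius map making the two circles concentric sends this line to a third concentric circle. So $V$ is additive for $W=\gamma_1(\{\Re z>x_0\})$.

The translations by $p_j-p\geq0$ map this half-plane into itself, and their conjugates by $\gamma_1$ are the required maps $\phi_j$. Mayer's weights are bounded on the half-plane, because $x_0+p>2/5$ and $\Re\sigma\geq0$. The system is therefore aligned. Finally $1/\kappa$ is the inversive distance between the two circles:
$$\cosh\frac1\kappa=\frac{(p+9/5)^2-(3/2)^2-(6/5)^2}{2\cdot(3/2)\cdot(6/5)}=\frac{20p^2+72p-9}{72}.$$
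This ends the proof. \qed

For the digits $1,\ldots,d$ we obtain $\kappa=1/\operatorname{arccosh}(83/72)\approx1.83$, whatever the value of $d$.

\subsection{Two examples on the disc}
Take $\Omega_0=\D$, $d=2$ and $w_1=w_2=1$.

Let first $\gamma_1(z)=z/2$ and $\gamma_2(z)=z^2/2$. The functions vanishing at $0$ form a reducing subspace. On it, define a unitary $\Xi$ by $\Xi(z^k\otimes v)=z^k\otimes(U_1^{-1}U_2)^{\nu(k)}v$, where $\nu(k)$ is the $2$-adic valuation. Then
$$(1\otimes U_1^{-1})\,\lt(U)\,\Xi=\Xi\,\big((T_1+T_2)\otimes1\big).$$
So on this subspace the singular values do not depend on the twist. Since $T_1+T_2$ has infinite rank, Theorem \ref{Structure} (1) shows that $n$ has infinitely many jumps.

Let now $\gamma_1(z)=z/2$ and $\gamma_2(z)=-z/2$. This system is aligned, with $W=\D$ and $\kappa=1/\log2$, and
$$\lt_N=\bigoplus_{k\geq0}2^{-k}\big(U_1+(-1)^kU_2\big).$$
As $U_1-U_2$ annihilates constant vectors, $\NN(r)\leq\kappa(N-\frac12)\log r+O(N)$ for $r\geq1$. Hence, for fixed $N$ and $\eta$, the error in \eqref{shift} cannot be $o(\log r)$ in general, and the asymptotic formula of Theorem \ref{High} does require $N\to\infty$.

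\end{document}
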